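# Matching pursuit without orthogonalization: failure of sparse recovery and the order of convergence under the restricted isometry property

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Orthogonal matching pursuit recovers every $K$-sparse signal in $O(K)$ iterations under a restricted isometry constant $\delta$ that does not depend on $K$. We show that the orthogonal projection cannot be omitted, however many iterations are allowed. For $K\ge C\delta^{-2}$ and any prescribed order of the restricted isometry property, we construct a real matrix with unit columns on which plain matching pursuit reaches zero residual while missing at least half of the support. The condition on $K$ is optimal up to the constant $C$. We also determine the worst-case relative error after $t\ge 12K$ iterations when $\delta_{K+t}\le\delta$. For small $\delta$ and $K\ge\exp(C/\sqrt\delta)$, it is $(1+\delta t/K)^{-\Theta(\delta^{-1}\ln(1/\delta))}$. The upper bound holds for every $K$.

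**KEYWORDS**

Compressed sensing; matching pursuit; $L_2$-boosting; restricted isometry property; Hilbert's inequality

## 1. Introduction

Greedy pursuits are among the simplest methods for solving

$$y=\Phi x, \tag{1}$$

where $x\in\mathbf R^n$ has at most $K$ nonzero entries and $\Phi=[\phi_1,\dots,\phi_n]\in\mathbf R^{m\times n}$. Throughout, the columns have unit norm. The basic method is the matching pursuit (MP) of Mallat and Zhang (1993), given in Table 1. It is also known as the pure greedy algorithm and, in statistics, as componentwise $L_2$-boosting with unit step (Bühlmann, 2006). Orthogonal matching pursuit (OMP) selects columns by the same rule, but refits all selected coefficients by least squares in every iteration.

**Table 1.** Matching pursuit.

| | |
|---|---|
| Input: | $\Phi$ and $y$ |
| Initialize: | $t=0$, $\widehat x^0=0$, $r^0=y$, $T^0=\emptyset$ |
| while $r^t\ne0$ | choose $i$ maximizing $\lvert\langle r^t,\phi_i\rangle\rvert$, |
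| | $\widehat x^{t+1}=\widehat x^t+\langle r^t,\phi_i\rangle e_i$, $\quad T^{t+1}=T^t\cup\{i\}$, |
| | $r^{t+1}=y-\Phi\widehat x^{t+1}$, $\quad t=t+1$. |
| Output: | the sequences $\widehat x^t$ and $T^t$, kept constant after termination |

The usual hypothesis for such methods is the restricted isometry property (RIP). The restricted isometry constant $\delta_L$ is the least $\delta$ such that

$$(1-\delta)\|u\|_2^2\le\|\Phi u\|_2^2\le(1+\delta)\|u\|_2^2 \tag{2}$$

for all $L$-sparse $u$. For OMP with exactly $K$ iterations, the sharp condition is $\delta_{K+1}<1/\sqrt{K+1}$ (Mo, 2015). Zhang (2011) showed that additional iterations remove the dependence on $K$; see also Wang and Shim (2016) and Cohen et al. (2017). Using the Wielandt inequality, Chen et al. (2022) proved that for any $\delta\in(0,1)$, OMP selects the whole support within $\lfloor cK\rfloor$ iterations provided that

$$c\ge\frac{4(1+\delta_1)}{1-\delta}\ln\frac2{1-\delta},\qquad \delta_{\lfloor(c+1)K\rfloor}\le\delta. \tag{3}$$

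These proofs combine two facts. Each iteration removes a definite amount of residual energy, and the residual is orthogonal to all selected columns. MP has the first property only. This raises the question of whether further iterations can also make up for the missing projection.

The known results for MP leave this question unanswered. Under an incoherence condition, MP stays on the true support and converges geometrically (Gribonval & Vandergheynst, 2006). For arbitrary dictionaries and signals of bounded $\ell_1$ norm, its worst-case rate is polynomial (DeVore & Temlyakov, 1996; Klusowski & Siegel, 2023). The closest work is that of Luo and Spindler (2016), who proved a polynomial upper bound for sparse signals, with an exponent depending on the sparse eigenvalues. We know of no earlier result deciding whether a small constant $\delta$ forces MP to converge to $x$, or whether polynomial convergence really occurs under RIP.

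We settle both points. An RIP guarantee for MP requires $\delta=O(K^{-1/2})$, even with unlimited iterations and RIP of arbitrarily high order. For a small fixed $\delta$ and large $K$, the worst-case convergence is polynomial, with an exponent of exact order

$$\beta(\delta)=\delta^{-1}\ln(1/\delta).$$

The following notation is used. Let $T=\mathrm{supp}(x)$, $G=\Phi^{\mathsf T}\Phi$, $E=G-I$, and

$$z^t=x-\widehat x^t,\qquad g^t=\Phi^{\mathsf T}r^t=Gz^t,\qquad \lambda_t=\|g^t\|_\infty .$$

The entries of $g^t$ are called correlations. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. From now on, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. Main results

Write $\Gamma^t=T\setminus T^t$ for the part of the support that has not been selected. The following statements hold with absolute constants $C_1$ and $\delta_*>0$, and for every way of breaking ties in Table 1.

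**Theorem 2.1:** *Let $\delta\in(0,1)$, $K\ge C_1\delta^{-2}$ and $L\ge1$. There are a matrix $\Phi$ with $\delta_L\le\delta$ and a signal $x$ with $K$ nonzero entries such that MP reaches zero residual in finitely many iterations, and $|\Gamma^t|\ge K/2$ for all $t$.*

**Theorem 2.2:** *Let $0<\delta\le\delta_*$ and $t\ge12K$.*

(a) *If $\delta_{K+t}\le\delta$, then every $K$-sparse $x$ satisfies*

$$\|x-\widehat x^t\|_2\le(1+\delta t/K)^{-\beta(\delta)/100}\|x\|_2 .$$

(b) *If $K\ge\exp(C_1/\sqrt\delta)$, there are a matrix $\Phi$ with $\|\Phi^{\mathsf T}\Phi-I\|_2\le\delta$ and a $K$-sparse $x\neq0$ such that*

$$\|x-\widehat x^t\|_2\ge(1+\delta t/K)^{-C_1\beta(\delta)}\|x\|_2 .$$

The same arguments give the best accuracy that RIP of a fixed order can guarantee, even when MP is stopped by an oracle.

**Corollary 2.3:** *Let $0<\delta\le\delta_*$, $K\ge\exp(C_1/\sqrt\delta)$ and $L\ge K\delta^{-2}$. Then*

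$$\left(\frac KL\right)^{C_1\beta(\delta)}\le\ \sup_{\Phi,x}\ \inf_{t\ge0}\frac{\|x-\widehat x^t\|_2}{\|x\|_2}\ \le\left(\frac KL\right)^{\beta(\delta)/200},$$

*where the supremum is over all $\Phi$ with $\delta_L\le\delta$ and all $K$-sparse $x\ne0$.*

**Remark 2.1 (Sharpness of Theorem 2.1):** Suppose that $\delta=\delta_{K+1}<1/\sqrt{K+1}$. Let $z\ne0$ be supported on $T$, let $g=Gz$, and let $j\notin T$. By (2),

$$g_j^2+\|g_T-z_T\|_2^2\le\delta^2\|z\|_2^2\le\delta^2\big(\|g_T\|_2+\|g_T-z_T\|_2\big)^2 .$$

Hence $g_j^2\le\delta^2(1-\delta^2)^{-1}\|g_T\|_2^2<\|g_T\|_\infty^2$. This is the selection estimate of Mo (2015). It keeps MP inside $T$, and (4) and (5) below then give geometric convergence to $x$. Thus the RIP threshold for MP has order $K^{-1/2}$.

**Remark 2.2 (Comparison with OMP):** If $L$ is as large as the order in (3), OMP recovers the signal of Theorem 2.1 exactly. No refitting on the columns chosen by MP can do so. Our matrix has one more column than it has rows. A direct sum with any wide matrix having unit columns and $\delta_L\le\delta$ gives examples with $m\ll n$.

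The error also persists under small noise. As the noise tends to zero, every limit of runs of a fixed length is a noiseless run, so the residual is small at the noiseless termination time. Our matrix has full row rank, so all later updates sum to at most a constant, depending on $\Phi$, times that residual. Consequently no stopping rule makes the error tend to zero with the noise.

**Remark 2.3 (Relation to previous methods):** Luo and Spindler (2016) obtain their rate by counting how often MP revisits a column. We also count new columns. We show that the support of the error grows by a factor of only $1+O(\delta)$ while the correlations fall by a power of $\delta$. This uses the Rademacher–Menshov dyadic argument in its square-variation form (see Lewko & Lewko, 2012). The matching construction borrows the Hilbert matrix from Menshov's example of a divergent orthogonal series (see Kashin & Saakyan, 1989). The failure in Theorem 2.1 occurs with full steps, unlike the stagnation caused by rapidly decaying step sizes in Berná (2026).

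## 3. Proof of the main theorems

### 3.1. Preliminaries

Since the columns have unit norm,

$$\|r^t\|_2^2-\|r^{t+1}\|_2^2=\lambda_t^2. \tag{4}$$

Suppose that $\|E\|_2\le\delta$ and that $z^t$ has at most $Z$ nonzero entries. Then $\|r^t\|_2^2=\langle g^t,z^t\rangle\le\lambda_t\sqrt Z\|z^t\|_2$, and therefore

$$(1-\delta)\|z^t\|_2^2\le\|r^t\|_2^2\le\frac{Z\lambda_t^2}{1-\delta}. \tag{5}$$

Let $H_N$ be the sum of $1/j$ over the odd integers $1\le j\le N$. For $N\ge1$ we have $H_N\ge\max\{1,\frac12\ln N\}$ and $H_{2N}\le2H_N$.

### 3.2. Main idea

A wrong selection creates a new nonzero entry of $z^t$, which can cause further wrong selections at a smaller scale. The first proposition limits the speed of this spreading. The second shows that it can continue for as long as we wish.

**Proposition 3.1:** *Let $\|E\|_2\le\delta\le\delta_*$ and $\mu>0$. Suppose that $\|z^t\|_0\le Z$ and $\lambda_t\le\mu$. Then there is $t'\in[t,t+2Z]$ such that*

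$$\lambda_{t'}\le\delta^{1/4}\mu,\qquad \|z^{t'}\|_0\le(1+10\delta)Z .$$

**Proposition 3.2:** *There is an absolute constant $C_0$ with the following property. Let $N,\ell,D$ be positive integers, let $H=H_N$, and let $J$ be a power of two. Assume that $J\ge\max\{C_0,H\}$ and $\ell\ge C_0NH$, and put $K_0=16NJ\ell$. Then there are a square matrix $\Phi$ and a $K_0$-sparse $x\ne0$ such that the following hold for every run of MP.*

(i) $\|E\|_2\le C\big(H^{-1}J^{-1/2}+J^{-1}\big)\le1/2$.

(ii) *If $1\le u\le DJ$ is an integer and $t\le\frac14K_0J(2^{u/J}-1)$, then $\|z^t\|_2\ge J^{-Cu}\|x\|_2$.*

(iii) *There are a time $t_*$, a vector $r_*$ and an integer $M\ge c\,2^DK_0$, all independent of the run, such that $r^{t_*}=r_*$, $\|r_*\|_2\ge J^{-CDJ}\|x\|_2$, and*

$$\sqrt M\,\lambda_{t_*}<\|r_*\|_2,\qquad |\langle r_*,r^t\rangle|<\sqrt M\,\|r_*\|_2\,\lambda_t\quad(t<t_*). \tag{6}$$

Once the error is spread over many coordinates, we can offer MP a second representation of the residual at little cost to the RIP.

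**Lemma 3.3:** *Take $\Phi,x$ from Proposition 3.2, and let $K'\ge0$ be an integer. They can be extended to a matrix $\Phi'$ of full row rank and a signal $x'$ with $K'$ additional nonzero entries, such that $\delta_L(\Phi')\le\|E\|_2+L/M$ for every $L$. On the extended problem, MP terminates without selecting any of the $K'$ additional support indices, and $\|x'-\widehat x^t\|_2\ge\|r_*\|_2/2$ for all $t$.*

**Proof:** Replace $\Phi$ by $\Phi\oplus I_{K'}$, and append to $x$ and to $r_*$ a further $K'$ entries equal to $b>0$. There are finitely many runs up to time $t_*$. Hence, for small $b$, the new indices are not selected before $t_*$ and (6) remains true.

Add $M-1$ zero rows. Choose an orthonormal basis $\psi_1,\dots,\psi_M$ of $\mathrm{span}(r_*)\oplus\mathbf R^{M-1}$ such that $r_*=\|r_*\|_2M^{-1/2}\sum_j\psi_j$, and append these vectors as columns. Every $v$ in the span of the old columns satisfies

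$$\langle\psi_j,v\rangle=\frac{\langle r_*,v\rangle}{\sqrt M\|r_*\|_2}. \tag{7}$$

By (6), $|\langle\psi_j,\phi_i\rangle|<1/M$, which gives the bound on $\delta_L$. Also by (6), no $\psi_j$ is selected before time $t_*$.

Suppose that, from time $t_*$ on, MP has selected $j<M$ of the new columns and nothing else. Each remaining new column has correlation $\|r_*\|_2/\sqrt M>\lambda_{t_*}$. By (7), the old columns have correlations $(1-j/M)g^{t_*}$. So MP selects all the $\psi_j$ and stops with zero residual.

For $t\le t_*$ we have $\|z^t\|_2\ge\|r^t\|_2/2\ge\|r_*\|_2/2$. After $t_*$, the entries of $z^t$ on the old columns do not change. ∎

**Proof of Theorem 2.1:** Take $N=1$ and $\ell=\lceil C_0\rceil$. Let $J$ be the least admissible power of two for which the bound in (i) is at most $\delta/2$. Then $K_0\le C\delta^{-2}\le K/2$ if $C_1$ is large. Choose $D$ so that $M\ge2L/\delta$, and apply Lemma 3.3 with $K'=K-\|x\|_0$. ∎

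**Proof of Theorem 2.2:** (a) The first $t$ iterations are also a run of MP on the submatrix indexed by $T\cup T^t$. Continuing the run on that submatrix, we may assume that $\|E\|_2\le\delta$ and $x\ne0$.

Put $\mu=\|x\|_2/\sqrt K$. Since $\|r^0\|_2^2\le2K\mu^2$, identity (4) shows that the largest correlation falls to $\mu$ or below within $2K$ iterations. The error then has at most $3K$ nonzero entries. Apply Proposition 3.1 $j$ times. We reach a time no later than

$$2K+\frac{3K}{5\delta}\big((1+10\delta)^j-1\big) \tag{8}$$

at which all correlations are at most $\delta^{j/4}\mu$ and the error has at most $3K(1+10\delta)^j$ nonzero entries.

Take $j=\lfloor\ln(1+\delta t/K)/(10\delta)\rfloor$. Then (8) is at most $2K+3t/5\le t$. For $t\ge12K$ and small $\delta_*$ we have $j\ge1$, so $j\ge\ln(1+\delta t/K)/(20\delta)$. By (5) and the monotonicity of the residual norm,

$$\|z^t\|_2\le4(1+10\delta)^{j/2}\delta^{j/4}\|x\|_2\le\delta^{j/5}\|x\|_2$$

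when $\delta_*$ is small. This proves (a).

(b) Let $C'\ge\max\{8,C_0\}$ be a large constant, and take a power of two $J\in[C'/\delta,2C'/\delta]$. Let $N$ be the least integer with $H_N\ge\sqrt J$. Then $H\le\sqrt J+1$ and $N\le e^{2H}$, and the bound in (i) is at most $\delta/2$. Put $\ell=\lfloor K/(16NJ)\rfloor$. If $C_1$ is large, then $\ell\ge C_0NH$ and $K/2\le K_0\le K$.

Set $u=\lceil J\log_2(1+\delta t/K)\rceil$ and take $D\ge u/J$. Then $\frac14K_0J(2^{u/J}-1)\ge t$ and $u\le C\delta^{-1}\ln(1+\delta t/K)$. Now (ii) gives (b). ∎

**Proof of Corollary 2.3:** For the upper bound, use Theorem 2.2(a) with $t=L-K$, noting that $1+\delta t/K\ge\delta L/K\ge\sqrt{L/K}$. For the lower bound, take $J,N,\ell$ as in the proof of Theorem 2.2(b). Some $D\le C\ln(L/K)$ gives $M\ge2L/\delta$. Apply (iii) and Lemma 3.3 with $K'=0$. ∎

### 3.3. Outline of the proofs of Propositions 3.1 and 3.2

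Complete proofs are given in the Appendices. For Proposition 3.1, we divide time into windows in which the correlation threshold falls by a factor $1-\delta$. An energy inequality shows that all but a fraction $O(\delta)$ of the selected columns already had a large correlation at the start of their window. The dyadic argument shows that few new columns can have this property.

For Proposition 3.2, we first design a finite *stage*. In it, MP clears one component of the error and is also drawn into a set of new columns of relative size about $1/J$. Hilbert's inequality reduces the spectral cost of this from $J^{-1/2}$ to the bound in (i). We run $J$ stages along orthogonal directions on the same coordinates. Weak couplings to auxiliary columns keep the stages separate and leave prescribed small errors on the new columns. At the end, the error has moved to a fresh set of twice the size, where the process starts again.

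## 4. Conclusion

Extra iterations free OMP from the condition $\delta=O(K^{-1/2})$, but they do not free MP. For small constant $\delta$ and large $K$, the worst-case error of MP decays polynomially, with an exponent of order $\delta^{-1}\ln(1/\delta)$. RIP of a fixed order then guarantees only a positive error floor. Our lower bounds use specially constructed matrices and the unit step size. Random matrices, boosting with shrinkage, and the best constant in the exponent are not treated here.

## References

Berná, P. M. (2026). Step-size decay and structural stagnation in greedy sparse learning. arXiv:2603.07703.

Bühlmann, P. (2006). Boosting for high-dimensional linear models. *The Annals of Statistics*, *34*(2), 559–583.

Chen, X., Liu, J., & Chen, J. (2022). A new result on recovery sparse signals using orthogonal matching pursuit. *Statistical Theory and Related Fields*, *6*(3), 220–226.

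Cohen, A., Dahmen, W., & DeVore, R. (2017). Orthogonal matching pursuit under the restricted isometry property. *Constructive Approximation*, *45*(1), 113–127.

DeVore, R. A., & Temlyakov, V. N. (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics*, *5*, 173–187.

Gribonval, R., & Vandergheynst, P. (2006). On the exponential convergence of matching pursuits in quasi-incoherent dictionaries. *IEEE Transactions on Information Theory*, *52*(1), 255–261.

Kashin, B. S., & Saakyan, A. A. (1989). *Orthogonal series*. American Mathematical Society.

Klusowski, J. M., & Siegel, J. W. (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.

Lewko, A., & Lewko, M. (2012). Estimates for the square variation of partial sums of Fourier series and their rearrangements. *Journal of Functional Analysis*, *262*(6), 2561–2607.

Luo, Y., & Spindler, M. (2016). High-dimensional $L_2$Boosting: Rate of convergence. arXiv:1602.08927 (later versions with J. Kueck).

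Mallat, S. G., & Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing*, *41*(12), 3397–3415.

Mo, Q. (2015). A sharp restricted isometry constant bound of orthogonal matching pursuit. arXiv:1501.01708.

Wang, J., & Shim, B. (2016). Exact recovery of sparse signals using orthogonal matching pursuit: How many iterations do we need? *IEEE Transactions on Signal Processing*, *64*(16), 4194–4202.

Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, *57*(9), 6215–6221.

## Appendices

### Appendix 1. Proof of Proposition 3.1

Put $a=1-\delta\ge1/2$, $\theta=\delta^{1/4}$ and $\mu_k=a^k\mu$. Let $P$ be the least integer with $a^P\le\theta$. For $0\le k\le P$, let $t_k$ be the first time, not before $t$, at which all correlations are at most $\mu_k$ in absolute value. These times are finite by (4), and $t_0=t$. We take $t'=t_P$.

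Write $z_k,g_k$ for the error and the correlations at time $t_k$. For $k<P$, *window* $k$ consists of the $n_k=t_{k+1}-t_k$ iterations after time $t_k$. Let $A_k$ be the set of indices selected in it, and put $v_k=z_k-z_{k+1}$ and $\bar n=\sum_kn_k$. A *visit* is a pair $(i,k)$ with $i\in A_k$.

*Step 1: Energy in a window.* Each iteration of window $k$ removes energy at least $a^2\mu_k^2$. Hence

$$n_ka^2\mu_k^2\le2\langle g_k,v_k\rangle-\langle v_k,Gv_k\rangle\le\frac1a\sum_{i\in A_k}\big(g_{k,i}^2-(av_{k,i}-g_{k,i})^2\big).$$

Rearranging gives

$$(n_k-|A_k|)+\sum_{i\in A_k}\left[\left(1-\frac{g_{k,i}^2}{\mu_k^2}\right)+\frac{(av_{k,i}-g_{k,i})^2}{\mu_k^2}\right]\le(1-a^3)n_k\le3\delta n_k. \tag{A1}$$

All terms on the left are nonnegative. In particular, there are at least $(1-3\delta)\bar n$ visits.

Call a visit *weak* if $|g_{k,i}|<\theta\mu/2$, and *inexact* if $|av_{k,i}-g_{k,i}|\ge\theta\mu/8$. Since $\theta\mu<\mu_k\le\mu$, (A1) shows that at most $4\delta\bar n$ visits are weak and at most $192\sqrt\delta\,\bar n$ are inexact.

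*Step 2: Square variation.* For an interval $I=[k,l)$ of windows, put $v_I=z_k-z_l$ and $n_I=t_l-t_k$. The residual energy does not increase, so

$$0\le2\langle g_k,v_I\rangle-\langle v_I,Gv_I\rangle\le2\mu\sqrt{n_I}\|v_I\|_2-a\|v_I\|_2^2 .$$

Thus $\|v_I\|_2^2\le16\mu^2n_I$.

Let $R=\lceil\log_2P\rceil+1=O(\ln(1/\delta))$. Every interval of windows is a disjoint union of at most $2R$ dyadic intervals, and each window lies in at most $R$ dyadic intervals. For each index $i$, let $\mathcal I_i$ be any family of disjoint intervals. By the Cauchy–Schwarz inequality,

$$\sum_i\sum_{I\in\mathcal I_i}(Ev_I)_i^2\le2R\sum_{I\text{ dyadic}}\|Ev_I\|_2^2\le32R^2\delta^2\mu^2\bar n. \tag{A2}$$

*Step 3: New indices.* Let $(i,k)$ be the first visit of an index $i\notin\mathrm{supp}(z_0)$. Then $z_{k,i}=0$, so

$$g_{k,i}=(Ez_0)_i-(Ev_{[0,k)})_i .$$

Unless the visit is weak, one of these two terms has absolute value at least $\theta\mu/4$. By (5), $\|Ez_0\|_2^2\le4\delta^2\mu^2Z$. Together with (A2), this bounds the number $Z'$ of such indices:

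$$Z'\le4\delta\bar n+CR^2\delta^{3/2}(Z+\bar n). \tag{A3}$$

*Step 4: Repeated visits.* If $(i,k)$ and $(i,l)$ are consecutive visits of $i$, then

$$g_{l,i}=\frac{g_{k,i}-av_{k,i}}a-\frac\delta ag_{k,i}-(Ev_{[k,l)})_i .$$

For small $\delta$, the middle term is at most $\theta\mu/8$ in absolute value. So either $(i,l)$ is weak, or $(i,k)$ is inexact, or $|(Ev_{[k,l)})_i|\ge\theta\mu/8$. By Step 1 and (A2), at most $C(\sqrt\delta+R^2\delta^{3/2})\bar n$ visits are not first visits. Therefore

$$(1-3\delta)\bar n\le Z+Z'+C(\sqrt\delta+R^2\delta^{3/2})\bar n .$$

For small $\delta_*$, this and (A3) give $\bar n\le2Z$. Substituting in (A3) gives $Z'\le10\delta Z$. ∎

### Appendix 2. A finite model of one stage

Fix $N\ge1$ and $\rho>0$, and put

$$H=H_N,\qquad\eta=\frac1{10H},\qquad\varepsilon=\frac\eta{8N},\qquad p_i=1-2i\varepsilon,\qquad q_j=p_j+\varepsilon .$$

The model has *source* labels $S_1,\dots,S_{2N},U,V$ and *target* labels $W_1,\dots,W_N$. Their masses $\nu$ and initial values $\zeta^0$ are as follows.

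| label | $S_i$ | $U$ | $V$ | $W_j$ |
|---|---|---|---|---|
| $\nu$ | $1$ | $N$ | $N$ | $\rho$ |
| $\zeta^0$ | $p_i$ | $1/2$ | $1/4$ | $0$ |

Given a matrix $A$ indexed by the labels, a state $\zeta$ has correlations $\chi=\zeta+A\zeta$. A *move* on a set of labels subtracts $\chi(\alpha)$ from $\zeta(\alpha)$ for every $\alpha$ in the set. Its *level* is the least of these values $|\chi(\alpha)|$. A *partial move* subtracts, for each such $\alpha$, an arbitrary fraction in $[0,1]$ of $\chi(\alpha)$. Write $W$ for the set of all targets.

**Lemma A.1:** *If $\rho$ is below an absolute constant, there is a matrix $A$ with the following properties.*

(a) *The matrix $\nu(\alpha)A(\alpha,\alpha')$ is symmetric. It vanishes on the diagonal, between any two targets, and between $S_i$ and $S_j$ when $i-j$ is even.*

(b) *The absolute row sums of $A$ are at most $C\rho$ for sources and at most $C$ for targets. The symmetric matrix $\sqrt{\nu(\alpha)/\nu(\alpha')}A(\alpha,\alpha')$ has spectral norm at most $C(\sqrt\rho/H+\rho)$.*

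(c) *Starting from $\zeta^0$, the moves*

$$W_1,S_1,\ W_2,S_2,\ \dots,\ W_N,S_N,\ S_{N+1},\dots,S_{2N},\ W,\ U,\ V,\ W \tag{A4}$$

*lead to $\zeta=0$. Each move has a level $\lambda\ge\eta$. After any partial version of that move, $|\zeta|\le2\lambda$ on all labels and $|\chi|\le(1-\varepsilon)\lambda$ on the labels outside the move.*

**Proof:** Let $\kappa(h)=1/h$ for odd integers $h$, and $\kappa(h)=0$ for even $h$. For $j\le N$ and $i\le2N$, put

$$B_{ji}=\frac{q_j-\eta}{H_{2N-j}}\cdot\frac{\kappa(i-j)}{p_i}.$$

Define

$$A(W_j,S_i)=B_{ji},\qquad A(W_j,U)=2\eta,\qquad A(U,V)=8\eta^2\rho,$$

$$A(S_i,S_j)=A(S_j,S_i)=-\rho q_jB_{ji}/p_j\quad(j\le N,\ j<i),$$

$$A(S_i,V)=-4\sum_{j}A(S_i,S_j)p_j .$$

The transposed entries are determined by the symmetry in (a), and all other entries are zero. Then (a) holds.

Since $p_i\ge1-\eta/2$ and $H\le H_{2N-j}\le H_{2N}\le2H$, all absolute row and column sums of $B$ are at most $C$. This gives the row sums in (b). The Fourier series with coefficients $\kappa(h)$ has modulus $\pi/2$ almost everywhere, so the matrix $(\kappa(i-j))$ has norm at most $\pi/2$. This is a form of Hilbert's inequality, and it gives $\|B\|_2\le C/H$.

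In the symmetrized matrix, the block between the targets and the $S_i$ is $\sqrt\rho B$. The block between the targets and $U$ has norm $2\eta\sqrt\rho$. The block on the sources is similar to a matrix with absolute row sums at most $C\rho$. This proves (b).

For (c), we follow the moves by induction. Suppose that $S_1,\dots,S_{l-1}$ have value zero and the other sources have their initial values. Then

$$(A\zeta)(W_j)=\eta+\frac{q_j-\eta}{H_{2N-j}}\sum_{i=l}^{2N}\kappa(i-j)\in[\eta,q_j], \tag{A5}$$

with the value $q_j$ at $l=j$. Indeed, the positive terms of the sum total at most $H_{2N-j}$. Negative terms occur only when all positive terms are present, and their absolute values total at most $H_{N}$. Thus the first move on $W_j$ has level $q_j$ and sets $\zeta(W_j)=-q_j$.

Initially $\chi(S_i)=p_i$, by the choice of $A(S_i,V)$. For $i>j$, the move on $W_j$ lowers $\chi(S_i)$ by $\rho q_jB_{ji}\in[0,C\rho]$, and the move on $S_j$ restores it exactly. Also $B_{jj}=0$, and the labels $S_{N+1},\dots,S_{2N}$ do not interact. Hence the move on $S_i$ has level $p_i$ and sets $\zeta(S_i)=0$.

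The levels of these first $3N$ moves lie in $[1-\eta/2,1]$ and fall by at least $\varepsilon$ from each move to the next. Correlations are affine along a partial move, so throughout this phase:

- an unmoved $S_i$ has $|\chi|\le p_i$, and an unmoved $W_j$ has $|\chi|\le q_j$;
- a moved $W_j$ has $|\chi|\le q_j-\eta\le1-\eta$, by (A5);
- a moved $S_i$ has $|\chi|\le C\rho$, and $U,V$ have $|\chi|\le1/2+C\rho$.

This proves the inequalities in (c) for these moves.

At this point $\chi(W_j)=\eta-q_j$. The move on $W$ has level at least $7/8$ and sets every target to $-\eta$. Next,

$$\chi(U)=\tfrac12-2\eta^2\rho+\tfrac14\cdot8\eta^2\rho=\tfrac12 ,$$

so the move on $U$ has level $1/2$ and clears $U$. The move on $V$ has level $1/4$ and clears $V$. The last move has level $\eta$ and clears the targets. During these four moves, the outside correlations are at most

$$\tfrac12+C\rho,\qquad\tfrac14+C\rho,\qquad\tfrac1{10}+C\rho,\qquad C\rho\eta,$$

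respectively. The bound on $|\zeta|$ follows from the values listed. ∎

### Appendix 3. Proof of Proposition 3.2

We use Lemma A.1 with $\rho=16/J$, and put

$$\gamma=J^{-3},\qquad\tau=\varepsilon\gamma^{3J+3},\qquad\ell_d=2^d\ell,\qquad K_d=2^dK_0 .$$

The constants $c,C$ below do not depend on $C_0$, which is chosen last. The hypotheses give

$$1/\eta\le10J,\qquad1/\ell\le80\varepsilon/C_0,\qquad\tau\ge J^{-CJ}. \tag{A6}$$

*Step 1: The indices.* The index set is a disjoint union of *generations* $X_0,\dots,X_D$ with $|X_d|=K_d$. All indices are arranged in pairs.

Half of $X_d$ is divided into *source blocks*, one for each source label $\alpha$. That block consists of $\nu(\alpha)\ell_d$ *cells* of $J$ pairs each. The other half is divided into $2J$ numbered *masks*, each having $Q_d=4N\ell_d$ indices. In a mask, every pair is a cell. Within each source block and each mask, give the cells distinct weights in $[1-\varepsilon/4,1+\varepsilon/4]$ with mean square one.

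For $d<D$, we also partition $X_{d+1}$ into $J$ *groups* $Y_{d,1},\dots,Y_{d,J}$, each having $32N\ell_d$ indices. Sort its source blocks into four classes: the $S_i$ with $i$ odd, the $S_i$ with $i$ even, $U$, and $V$. Each class has $2N\ell_d$ cells. Cut each class into $J/8$ groups, each of which takes eight pairs from every cell of the class. Each of the other $J/2$ groups consists of four masks whose numbers have the same parity.

Finally, cut every group into $N$ *target blocks* of $16\ell_d$ pairs, labelled $W_1,\dots,W_N$.

*Step 2: The signal.* Call a vector *even* if its two entries agree on every pair. Fix a Hadamard matrix $(h_{kj})$ of order $J$. For $1\le k\le J$, define vectors $\xi_\alpha^{d,k}$ as follows.

- For a source $\alpha$, the vector is supported on the corresponding source block of $X_d$. It equals $\omega h_{kj}$ on the $j$th pair of a cell of weight $\omega$.
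- For a target $\alpha$ and $d<D$, it is supported on the corresponding target block of $Y_{d,k}$, and equals $(1,-1)$ on each pair.

All these vectors are mutually orthogonal, and $\|\xi_\alpha^{d,k}\|_2^2=2J\ell_d\nu(\alpha)$. Let $u_{d,k}$ be the vector of weights on mask $k$ of $X_d$, so that $\|u_{d,k}\|_2^2=Q_d$. Put

$$s_{d,k}=\tau^d\gamma^{3(k-1)},\qquad a_{d,k}=\gamma s_{d,k},\qquad f_{d,k}=s_{d,k}\sum_{\alpha\text{ source}}\zeta^0(\alpha)\xi_\alpha^{d,k}\quad(k\le J),$$

$$x_d=\sum_{k=1}^Jf_{d,k}+\sum_{k=1}^{J+1}a_{d,k}u_{d,k}.$$

The vector $x_d$ is even and supported on $X_d$, with $\|x_d\|_\infty\le3\tau^d$ and $\|x_d\|_2\ge c\tau^d\sqrt{K_d}$. The signal is $x=x_0$.

*Step 3: The Gram matrix.* Let $G=I+E'+E''$, where $E'=\sum E_{d,k}$ and $E''=\sum F_{d,k}$. Both sums run over $0\le d<D$ and $1\le k\le J$. The matrix

$$E_{d,k}=\sum_{\alpha,\alpha'}A(\alpha,\alpha')\frac{\xi_\alpha^{d,k}(\xi_{\alpha'}^{d,k})^{\mathsf T}}{\|\xi_{\alpha'}^{d,k}\|_2^2}$$

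is symmetric, and acts as $A$ on the span of the $\xi_\alpha^{d,k}$.

The matrices $F_{d,k}$ are defined in decreasing order of $d$. We omit the index $d$ when it is fixed. For $k<J$, let $w_k$ be the restriction of $(I+E_{k+1})f_{k+1}$ to the source blocks of $X_d$. Put $f_{J+1}=x_{d+1}$, and define $w_J$, supported on $X_{d+1}$, by

$$w_J(i)=x_{d+1}(i)+\sum_{i'\in Y_1\cup\dots\cup Y_{k-1}}G_{ii'}\,x_{d+1}(i')\qquad(i\in Y_k). \tag{A7}$$

The entries $G_{ii'}$ used here involve only the matrices of generation $d+1$, so the definition is not circular. Now set

$$F_k=-\frac{w_ku_k^{\mathsf T}+u_kw_k^{\mathsf T}}{a_kQ}+b_k\frac{u_ku_{k+1}^{\mathsf T}+u_{k+1}u_k^{\mathsf T}}Q,\qquad b_k=\frac{\langle w_k,f_{k+1}\rangle}{a_ka_{k+1}Q}. \tag{A8}$$

By Lemma A.1(a) and the parity rules in Step 1, the principal submatrix of $G$ on any source block, mask or group is the identity. In particular, $G$ has unit diagonal.

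*Step 4: Norm bounds.* Each index belongs to a source block in at most $J$ of the matrices $E_{d,k}$, and to a target block in at most one. Since $J\rho=16$, Lemma A.1(b) gives

$$\|E'\|_\infty\le C,\qquad\max_{i,i'}|E'_{ii'}|\le\frac C{J\ell}. \tag{A9}$$

A group contains at most a fraction $8/J$ of any source block. The same row estimates therefore give

$$\Big\|\sum_lE_{d+1,l}\,v\Big\|_\infty\le\frac CJ\|v\|_\infty\qquad\text{if }\mathrm{supp}(v)\subset Y_{d,k}, \tag{A10}$$

where the sum is empty if $d+1=D$.

We claim that

$$\|E''\|_\infty\le CJ\gamma=CJ^{-2}. \tag{A11}$$

Assume inductively that $\|\sum_kF_{d+1,k}\|_\infty\le1$. By (A7) and (A9), $\|w_k\|_\infty\le Cs_{k+1}$ for all $k\le J$. Also, $w_k$ has at most $8JQ$ nonzero entries. Since $s_{k+1}/a_k=\gamma^2$, the first terms of (A8), summed over $k$, have absolute row sums at most $CJ\gamma^2$. Moreover,

$$|b_k|\le\frac{CJs_{k+1}^2}{a_ka_{k+1}}=CJ\gamma .$$

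Thus $\|\sum_kF_{d,k}\|_\infty\le CJ\gamma\le1$, which closes the induction. Each row of $E''$ involves at most two values of $d$, so (A11) follows.

The matrices $E_{d,k}$ act on mutually orthogonal subspaces, and $E''$ is symmetric. Hence Lemma A.1(b) and (A11) prove (i). We take $\Phi=G^{1/2}$.

*Step 5: The schedule.* For each $d<D$, start from the error $x_d$. For $k=1,\dots,J$, carry out *stage* $(d,k)$ and then select every index of mask $k$ once. Finally, select every index of mask $J+1$ once. Stage $(d,k)$ consists of the moves (A4), where a move selects every index in the blocks of its labels once.

The columns in one move or one mask are orthonormal, so its outcome does not depend on the order of selection. We first compute the effect of this schedule. Step 6 shows that MP follows it.

Between the moves of stage $(d,k)$, we claim that the error is

$$z=s_k\sum_\alpha\zeta(\alpha)\xi_\alpha^{d,k}+\sum_{l=k+1}^Jf_l+\sum_{l=k}^{J+1}a_lu_l+x_{d+1}\mathbf 1_\Lambda . \tag{A12}$$

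Here $\zeta$ is the corresponding state of Lemma A.1, and $\Lambda$ is the set of indices of $X_{d+1}$ selected so far. If (A12) holds, then on the block with label $\alpha$,

$$(Gz)_i=\begin{cases}s_k\chi(\alpha)\xi_\alpha^{d,k}(i),&\alpha\text{ a source},\\ s_k\chi(\alpha)\xi_\alpha^{d,k}(i)-x_{d+1}(i)\mathbf 1_{\{i\notin\Lambda\}},&\alpha\text{ a target}.\end{cases} \tag{A13}$$

To check the first line, note that for $l>k$ the contribution $(I+E_l)f_l$ is cancelled on the source blocks by the contribution $-w_{l-1}$ of mask $l-1$. The last term of (A12) is even and supported on $X_{d+1}$, so every $E_{d,l}$ annihilates it. For the second line, mask $J$ contributes $-w_J(i)$. By (A7), this cancels the effect of the earlier groups and leaves $-x_{d+1}(i)$. There is no coupling inside $Y_k$.

Subtracting (A13) on the blocks of a move gives (A12) for the next state. At the end of the stage, $\zeta=0$. The correlations on mask $k$ are then

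$$\left(a_k-\frac{\langle w_k,f_{k+1}\rangle}{a_kQ}+b_ka_{k+1}\right)u_k=a_ku_k .$$

Selecting this mask therefore clears it exactly. The same holds for mask $J+1$ once mask $J$ has been cleared. This proves (A12) by induction, and shows that the schedule takes $x_d$ to $x_{d+1}$.

*Step 6: MP follows the schedule.* Consider a move of level $\lambda$ in stage $(d,k)$, and write $s=s_k$. Suppose that MP has followed the schedule so far and has selected some of the indices of this move. By (A6),

$$\|x_{d+1}\|_\infty\le3\varepsilon\gamma^6s\le\varepsilon\lambda s/J .$$

By (A13), each remaining index of the move has absolute correlation at least

$$(1-\varepsilon/4-\varepsilon/J)\lambda s. \tag{A14}$$

The indices already selected in this move have correlation zero.

In a move on a source block, (A13) and the distinct weights force MP to proceed cell by cell. The part subtracted on completed cells is even, and it is orthogonal to $\xi_\alpha^{d,l}$ for $l\ne k$. The part subtracted on the unfinished cell has at most $2J$ nonzero entries. By (A9), its image under $E'$ has all entries at most $C\lambda s/\ell$ in absolute value.

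Call an index *near* if it lies in a source block of $X_d$ or in $Y_k$, and *far* otherwise. The only couplings between near indices are the matrices $E_{d,l}$. On near indices outside the move, the completed cells therefore act exactly as a partial move of the model. A partly selected collection of target blocks also acts as a partial move, up to an error $C\|x_{d+1}\|_\infty$. By Lemma A.1(c), every near index outside the move has absolute correlation at most

$$\big((1-\varepsilon)(1+\varepsilon/4)+C\varepsilon/J+C/\ell\big)\lambda s. \tag{A15}$$

For a far index, split the current error into three parts.

1. The later $f_l$, the masks of $X_d$, and the values on earlier groups have entries at most $C\gamma s$. They contribute at most $C\gamma s\le C\lambda s/J^2$.
2. The current stage on the source blocks has entries at most $C\lambda s$. Under $E'$, only the unfinished cell affects far indices. With (A11), its contribution is at most $C(1/\ell+J^{-2})\lambda s$.
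3. The part on $Y_k$ has entries at most $C\lambda s$. By (A10) and (A11), it contributes at most $C\lambda s/J$.

Thus every far index has absolute correlation at most

$$C(1/J+1/\ell)\lambda s. \tag{A16}$$

By (A6), both (A15) and (A16) are smaller than (A14) when $C_0$ is large. So MP completes the move.

Now consider the selection of mask $k$, and call every index outside it far. The remaining indices of the mask have correlations at least $(1-\varepsilon/4)a_k$, and they are taken pair by pair. The error on this mask is therefore even, except possibly on one pair. All other entries of the error are at most $C\gamma^2a_k$. By (A9) and (A11), every far index has absolute correlation at most $Ca_k/J$. So MP completes the mask as well.

*Step 7: Proof of (ii) and (iii).* A stage of generation $d$ takes at least $K_d/2$ iterations. Hence the first $u$ stages take at least

$$\frac{K_0}4\sum_{j=0}^{u-1}2^{j/J}\ge\frac{K_0J}4(2^{u/J}-1)$$

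iterations. Write $u=dJ+k-1$ with $1\le k\le J$. After these stages and their masks, the error has the orthogonal component $f_{d,k}$. By (A6),

$$\|f_{d,k}\|_2\ge c\,s_{d,k}\sqrt{K_d}\ge J^{-Cu}\|x\|_2 .$$

The residual norm does not increase, and by (i) it is comparable to the norm of the error. This proves (ii).

Let $t_*$ be the end of the schedule, so that $z^{t_*}=x_D$ and $r_*=\Phi x_D$. Then

$$\|r_*\|_2\ge c\tau^D\sqrt{K_D}\ge J^{-CDJ}\|x\|_2,\qquad\lambda_{t_*}\le C\tau^D .$$

The first inequality of (6) therefore holds with $M=\lfloor c'K_D\rfloor$, for a small absolute constant $c'$. For large $C_0$ we have $M\ge c'K_D/2$.

At any time $t<t_*$, at most a fraction $1/J$ of $X_D$ is near. By Step 6, the other indices have absolute correlations at most $C(1/J+1/\ell)\lambda_t$. Consequently,

$$|\langle r_*,r^t\rangle|=|\langle x_D,g^t\rangle|\le C(1/J+1/\ell)\,\tau^DK_D\lambda_t<\sqrt M\,\|r_*\|_2\,\lambda_t$$

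when $C_0$ is large. This is the second inequality of (6), and (iii) follows. ∎
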